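\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}_0}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}
\allowdisplaybreaks

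\begin{document}

\title{Selection of Singular Minimizers of Analytic Objectives\\ by a Randomized Newton Method with Student-$t$ Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Newton scheme with an eigenvalue floor, perturbed by Student-$t$ noise whose variance is comparable to the value of the objective. The objective is a smooth function on the torus with known minimum value, and is real analytic near its set of global minimizers. This set may have positive dimension and arbitrary singularities. For every value $\nu>1$ of the noise parameter and every non-optimal starting point, we prove that the iterates are either almost surely dense or almost surely convergent to a global minimizer, and we determine the support of the law of the limit. The support depends only on the objective and on $\nu$. It contains every minimizer with local learning coefficient at most $\nu-1$, and none with coefficient above $\nu$. When the scheme is run on sufficiently many coupled copies of the problem, with $\nu$ matched to the least coefficient, it converges almost surely and the support is exactly the set of most singular minimizers. The proof rests on an approximate detailed balance relation that holds at full step length and on a Hardy inequality obtained from resolution of singularities.
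\end{abstract}

\section{Introduction}

When the minimum value of an objective $f$ is known, say $\min f=0$, the noise in a randomized optimization method can be scaled by $f$ itself. It then stays active at spurious local minima and switches off at global ones. Huynh and Engquist \cite{HE} proved that Newton's method on the torus, with added Gaussian noise $f(X_n)^\alpha Z_n$, converges almost surely for $\alpha>\frac12$, and quadratically for $\alpha>1$. They assume a unique nondegenerate global minimizer, and they propose the overparametrized case, where the minimizers form a larger set, as a direction for further work. In that case there are two questions. One is whether the iterates converge, since the set of minimizers may be singular and $f$ need not grow quadratically away from it. The other is which minimizer they converge to.

Singular learning theory offers a candidate answer to the second question. The volume of $\{f\leq\eps\}$ near a minimizer $p$ is roughly $\eps^{\lambda(p)}$, where $\lambda(p)$ is the real log canonical threshold, or local learning coefficient \cite{Watanabe,Lau}. Gibbs measures at low temperature concentrate near the minimizers where $\lambda$ takes its least value $\lambda_*$. We call these the most singular minimizers. Larsson \cite{Larsson} studies Langevin dynamics along the zero set of an analytic potential from this point of view, and Wang and Zhu \cite{WangZhu} study the selection of singular minimizers under simulated annealing. However, the classical ways of reaching these minimizers are slow. Annealing lowers the temperature logarithmically in time \cite{GH,CHS}, and blind random search needs roughly $\eps^{-\lambda_*}$ samples to reach the level $\eps$.

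For noise scaled by the objective, Wojtowytsch \cite{W1} proves almost sure global convergence of stochastic gradient descent under a Polyak--{\L}ojasiewicz inequality near the minimizers. For the corresponding diffusion, he shows in \cite{W2} that a negative power of $f$ is an invariant density, and he analyzes its collapse onto a nondegenerate manifold of minimizers. Engquist, Ren and Yang \cite{ERY} prove convergence in probability for a derivative-free diffusion with isolated minimizers. Selection by noise has also been studied near smooth manifolds of minimizers in the limit of small steps \cite{LWA}, and near invariant sets of neural networks \cite{CKYG}. These works do not identify the limits of a fixed-step iteration on a general singular set of minimizers.

We do this for a randomized Newton method at the borderline exponent $\alpha=\frac12$. The objective is any nonzero $C^3$ function on $\T^d$ with minimum $0$ that is analytic near its zeros. The small eigenvalues of the Hessian are raised to a positive floor, and the noise is Student-$t$ with $2\nu>2$ degrees of freedom. Theorem \ref{thm:main} shows that, from any non-optimal starting point, the behavior is decided by a closed set $\M_\nu$ of minimizers, which is defined by a weighted capacity and satisfies
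\[
 \{\lambda\leq\nu-1\}\subset\M_\nu\subset\{\lambda\leq\nu\}.
\]
If $\M_\nu$ is empty, the iterates are dense. Otherwise they converge almost surely, the law of the limit has support $\M_\nu$, and the expected number of iterates with $f\geq\eps$ is $o(1/\eps)$. The second case always occurs when $\nu>d/2$. The same set $\M_\nu$ governs gradient descent with this noise, for every step size that is strictly stable at the minimizers. Theorem \ref{thm:exact} closes the gap between the two inclusions: with sufficiently many coupled copies of the problem and a suitable $\nu$, the support is exactly any prescribed nonempty sublevel set of $\lambda$, in particular $\{\lambda=\lambda_*\}$. If $\lambda_*$ is unknown, a most singular minimizer can still be reached with probability arbitrarily close to one (Corollary \ref{cor:adaptive}). The form of the noise is essential to the proof. We do not treat the Gaussian scheme of \cite{HE}, and we do not obtain its quadratic rate.

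The proof has three parts. First, the Student-$t$ law makes the scheme reversible up to an error whose relative entropy per step is $O(f)$. For quadratic $f$ and a constant step matrix the reversibility is exact, a fact that underlies Kamatani's mixed preconditioned Crank--Nicolson sampler \cite{Kamatani}. Second, a Hardy inequality shows that the sum of $f(X_n)$ over any excursion near the minimizers has bounded expectation. The errors are therefore summable, however long the excursion lasts. Here we test a Green function against bounded functions of itself, as in the theory of elliptic equations with measure data \cite{BG}. Third, capacity arguments of the kind used for symmetric Markov processes \cite{FOT} identify the limits. Coupled copies have been used before to favor wide minima \cite{Baldassi}.

\section{Statement of Results and Proofs}

We work on $\T^d=\R^d/\mathbb{Z}^d$ and identify functions on $\T^d$ with periodic functions. We write $H=\nabla^2f$ and
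\[
 \M:=\{f=0\},\qquad \Omega:=\T^d\setminus\M .
\]
The Lebesgue measure of a set $E$ is $|E|$. The letters $C,c$ denote positive constants that may change from line to line. Unless indicated, they depend only on $f$, on the matrix $A$ below and on $\nu$. We write $a\asymp b$ for $cb\leq a\leq Cb$.

\subsection*{Assumptions}
\begin{itemize}
 \item[\textbf{A1}] $f\in C^3(\T^d)$, $\min f=0$, $f\not\equiv0$, and $f$ is real analytic on a neighborhood of $\M$.
 \item[\textbf{A2}] The step matrix $A(x)$ is symmetric, positive definite and Lipschitz on $\T^d$, and $H(p)\prec 2A(p)$ for every $p\in\M$.
\end{itemize}
By analyticity the interior of $\M$ is both open and closed. It is therefore empty, and $|\M|=0$.

\begin{remark}\label{rem:assumptions}
The Newton choice for $A(x)$ is the Hessian $H(x)$ with every eigenvalue below a fixed $\mu>0$ replaced by $\mu$. This matrix is Lipschitz and satisfies $H\preceq A$, so \textbf{A2} holds. It gives the exact Newton step wherever $H\succeq\mu I$. Gradient descent corresponds to $A=\eta^{-1}I$, and \textbf{A2} then reads $\eta\norm{H}<2$ on $\M$. A nonnegative analytic function on $\R^d$ with a nonempty compact zero set satisfies \textbf{A1} once it is rescaled and smoothly joined to a positive constant away from that set.
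\end{remark}

We use Hironaka's resolution of singularities \cite{Hironaka} in the following form \cite[Theorem 2.3]{Watanabe}. Every $p\in\M$ has an open neighborhood $W$ for which there are a $d$-dimensional analytic manifold $\widetilde W$ and a proper analytic map $\Pi:\widetilde W\to W$ that is a diffeomorphism over $W\setminus\M$. Each point of $\widetilde W$ is the center of a coordinate cube $z\in(-1,1)^d$ on which $D\Pi$ is bounded and
\begin{equation}\label{eq:monomial}
 f\circ\Pi\asymp\prod_i|z_i|^{a_i},\qquad |\det D\Pi|\asymp\prod_i|z_i|^{b_i},
\end{equation}
with integers $a_i,b_i\geq0$. We cover $\M$ by the interiors of finitely many compact sets, each contained in such a $W$. We cover their preimages by finitely many half cubes $(-\frac12,\frac12)^d$, and we keep this finite family of cubes fixed.

The local learning coefficient of $p\in\M$ is
\[
 \lambda(p)=\lambda_f(p):=\sup\{s\geq0: f^{-s}\text{ is integrable near }p\},
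\]
and we put $\lambda_*:=\inf_{\M}\lambda$. The following facts are standard.

\begin{proposition}\label{prop:lambda}
Under \textbf{A1}, $\lambda$ takes finitely many values, all positive. The function $f^{-s}$ is integrable near $p$ if and only if $s<\lambda(p)$. For every neighborhood $B$ of $p$ there is $c_B>0$ with $|B\cap\{f\leq\eps\}|\geq c_B\eps^{\lambda(p)}$ for all small $\eps$.
\end{proposition}

\begin{proof}
Change variables by $\Pi$. By properness, $f^{-s}$ is integrable near $p$ exactly when $sa_i<b_i+1$ for every hyperplane $\{z_i=0\}$ that meets $\Pi^{-1}(p)$ in one of the half cubes. Hence $\lambda(p)$ is the least of the corresponding ratios $(b_i+1)/a_i$. For an index that attains this value, the slab $|z_i|\leq c\eps^{1/a_i}$, taken near the fiber, gives the volume bound.
\end{proof}

The variance of the noise will be proportional to
\begin{equation}\label{eq:phi}
 \phi:=\max\Big\{f-\tfrac14\nabla f^TA^{-1}\nabla f,\ f^2\Big\}.
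\end{equation}
The first entry is the average of $f$ and the minimum of its quadratic model with curvature $A$. The second entry only serves to keep $\phi$ positive far from $\M$.

\begin{proposition}\label{prop:phi}
Under \textbf{A1}--\textbf{A2}, $\norm{\nabla f}^2\leq Cf$, the functions $\sqrt f$ and $\phi$ are Lipschitz, and $\phi\asymp f$. Near $\M$, the maximum in \eqref{eq:phi} equals its first entry.
\end{proposition}

\begin{proof}
Let $L=\max\norm{H}$. Then $0\leq f(x-\nabla f(x)/L)\leq f(x)-\norm{\nabla f(x)}^2/(2L)$. This gives the gradient bound, and hence $\sqrt f$ is Lipschitz. Both entries in \eqref{eq:phi} are Lipschitz.

By compactness there is $b\in(1,2)$ such that $H(y)\preceq bA(x)$ whenever $x$ is close to $\M$ and $y$ is close to $x$. For such $x$ the vector $v=b^{-1}A(x)^{-1}\nabla f(x)$ is small, and Taylor's theorem gives
\[
 0\leq f(x-v)\leq f(x)-\frac1{2b}\nabla f(x)^TA(x)^{-1}\nabla f(x).
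\]
The first entry in \eqref{eq:phi} thus lies between $(1-b/2)f$ and $f$ near $\M$, so it is at least $f^2$ where $f$ is small. Away from $\M$, both $f$ and $\phi$ lie between positive constants.
\end{proof}

Fix $\nu>1$. The scheme is
\begin{equation}\label{eq:scheme}
 X_{n+1}=X_n-A(X_n)^{-1}\nabla f(X_n)+\sqrt{\frac{2\phi(X_n)}{\gamma_n}}\;A(X_n)^{-1/2}Z_n \pmod{\mathbb{Z}^d},
\end{equation}
where $Z_n\sim N(0,I_d)$, the variable $\gamma_n$ has the gamma density $t^{\nu-1}e^{-t}/\Gamma(\nu)$, and all these variables are independent. The noise has covariance $2\phi A^{-1}/(\nu-1)$, so a larger $\nu$ means weaker noise. We write $\PP_x$ for the law of the sequence started at $x\in\Omega$, and $(\cF_n)$ for its natural filtration. Since $|\M|=0$, all iterates lie in $\Omega$ almost surely.

As an illustration, take $f=\frac12\norm{x}^2$ and $A=I$ near the origin. Then $\norm{X_{n+1}}^2/\norm{X_n}^2$ is a ratio of independent gamma variables with shapes $d/2$ and $\nu$. Its logarithm has negative mean exactly when $\nu>d/2=\lambda(0)$.

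For general $f$ the relevant quantity is a capacity. For a compact set $K\subset\M$, let
\begin{equation}\label{eq:cap}
 \capa_\nu(K):=\inf_u\int\big(\norm{\nabla u}^2+u^2\big)f^{1-\nu}\,dx\in[0,\infty],
\end{equation}
where $u:\T^d\to[0,1]$ ranges over the Lipschitz functions equal to $1$ on a neighborhood of $K$. We define the closed set
\begin{equation}\label{eq:Mnu}
 \M_\nu:=\big\{p\in\M:\ \capa_\nu\big(\M\cap\overline{B_r(p)}\big)>0\ \text{for all }r>0\big\}.
\end{equation}
The matrix $A$ does not enter this definition.

\begin{proposition}[Capacity and the learning coefficient]\label{prop:sandwich}
Assume \textbf{A1} and $\nu>1$. Then
\begin{equation}\label{eq:sandwich}
 \{p\in\M:\lambda(p)\leq\nu-1\}\subset\M_\nu\subset\{p\in\M:\lambda(p)\leq\nu\}.
\end{equation}
If $f(x)\leq C\norm{x-p}^{2k}$ near $p$ for an integer $k\geq1$ with $2k(\nu-1)>d-2$, then $p\in\M_\nu$. In particular, $\M_\nu=\M$ when $\nu>d/2$.
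\end{proposition}

\begin{proof}
If $\lambda(p)\leq\nu-1$, then $f^{1-\nu}$ is not integrable near $p$, so every $K\ni p$ has infinite capacity.

If $\lambda(p)>\nu$, choose $r$ with $f^{-\nu}\in L^1(B_{3r}(p))$. Let $\zeta$ be a Lipschitz cutoff that equals $1$ on $B_{2r}(p)$ and is supported in $B_{3r}(p)$. Put $u=\zeta\min\{1,(2-f/\delta)_+\}$. This function vanishes where $f\geq2\delta$. Elsewhere $\norm{\nabla u}^2+u^2\leq C_r/f$, because $\norm{\nabla f}^2\leq Cf$. Hence
\[
 \capa_\nu\big(\M\cap\overline{B_r(p)}\big)\leq C_r\int_{B_{3r}(p)\cap\{f\leq2\delta\}}f^{-\nu}\,dx\longrightarrow0\qquad(\delta\to0).
\]

For the next assertion put $s=d-1-2k(\nu-1)<1$ and fix a small $r_0$. If $u(p)=1$, then for a unit vector $e$ and $t\in[r_0/2,r_0]$ the Cauchy--Schwarz inequality gives
\[
 1\leq2u(p+te)^2+2\int_0^{r_0}r^{-s}\,dr\int_0^{r_0}|\partial_ru(p+re)|^2r^s\,dr .
\]
Averaging over $t$ and $e$ shows that $\capa_\nu(\{p\})>0$. The bound on $f$ holds with $k=1$ at every minimizer, which gives the last assertion.
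\end{proof}

We now prove the lemmas that lead to Theorem \ref{thm:main}. The first one explains the choice of $\phi$ and of the gamma variables. For $\xi\in\R^d$ define
\begin{align*}
 Q(x,\xi)&:=\phi(x)+\tfrac14\norm{A(x)^{1/2}\big(\xi+A(x)^{-1}\nabla f(x)\big)}^2,\\
 k(x,\xi)&:=\frac{\Gamma(\nu+d/2)}{\Gamma(\nu)(4\pi)^{d/2}}\,\big(\det A(x)\big)^{1/2}\,Q(x,\xi)^{-\nu-d/2}.
\end{align*}

\begin{lemma}[Approximate detailed balance]\label{lem:balance}
Given $X_n=x\in\Omega$, the Euclidean increment in \eqref{eq:scheme} has density $\phi(x)^\nu k(x,\xi)$. For all $\xi\in\R^d$ and $t\in[0,1]$,
\begin{gather}
 k(x,\xi)\asymp k(x+\xi,-\xi)\asymp\big(f(x+t\xi)+\norm{\xi}^2\big)^{-\nu-d/2},\label{eq:ksize}\\
 \left|\frac{k(x+\xi,-\xi)}{k(x,\xi)}-1\right|\leq C\norm{\xi}.\label{eq:balance}
\end{gather}
\end{lemma}

\begin{proof}
Given $\gamma_n=\gamma$, the increment has the Gaussian density
\[
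 \Big(\frac{\gamma}{4\pi\phi}\Big)^{d/2}(\det A)^{1/2}\exp\Big(-\gamma\,\frac{Q-\phi}{\phi}\Big).
\]
Integration against the gamma density gives $\phi^\nu k$. Proposition \ref{prop:phi} implies $Q(x,\xi)\asymp f(x)+\norm{\xi}^2$. Since $\sqrt f$ is Lipschitz, this is comparable to $f(x+t\xi)+\norm{\xi}^2$, and \eqref{eq:ksize} follows.

By \eqref{eq:ksize}, it suffices to prove \eqref{eq:balance} for small $\xi$. Put $y=x+\xi$. As $\det A$ is Lipschitz and positive, we need only show that
\begin{equation}\label{eq:Qdiff}
 |Q(y,-\xi)-Q(x,\xi)|\leq C\norm{\xi}\,Q(x,\xi).
\end{equation}
Near $\M$, expanding the square gives $Q(x,\xi)=f(x)+\frac12\nabla f(x)\cdot\xi+\frac14\xi^TA(x)\xi$. Therefore
\[
 Q(y,-\xi)-Q(x,\xi)=\Big[f(y)-f(x)-\tfrac12\big(\nabla f(x)+\nabla f(y)\big)\cdot\xi\Big]+\tfrac14\xi^T\big(A(y)-A(x)\big)\xi .
\]
The bracket is the error of the trapezoidal rule, so both terms are $O(\norm{\xi}^3)$. Since $Q\geq c\norm{\xi}^2$, we obtain \eqref{eq:Qdiff}. Away from $\M$ we have $Q\geq c$, and \eqref{eq:Qdiff} holds because $Q$ is Lipschitz on $\T^d\times\{\norm{\xi}\leq1\}$.
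\end{proof}

We compare \eqref{eq:scheme} with a reversible chain, which is used only in the analysis. Put
\[
 j(x,\xi):=\tfrac12\big(k(x,\xi)+k(x+\xi,-\xi)\big),\qquad m(x):=\int_{\R^d}j(x,\xi)\,d\xi .
\]
Let $\hP_x$ be the law of the chain whose increments have density $j(x,\xi)/m(x)$. We write $\hE_x$ for its expectation and $\widehat P$ for its transition operator. By \eqref{eq:ksize} and scaling,
\begin{equation}\label{eq:moments}
 m\asymp f^{-\nu},\qquad \int_{\R^d}\norm{\xi}^2j(x,\xi)\,d\xi\asymp f(x)^{1-\nu}.
\end{equation}
The second integral is finite because $\nu>1$. On the torus the transition density is $J(x,y)/m(x)$, where $J(x,y):=\sum_{l\in\mathbb{Z}^d}j(x,y-x+l)$ is symmetric and satisfies
\begin{equation}\label{eq:J}
 c\leq J(x,y)\leq Cf(y)^{-\nu-d/2}.
\end{equation}

\begin{lemma}[Change of measure]\label{lem:entropy}
Let $\tau\leq\infty$ be a stopping time with $\hE_x\sum_{n<\tau}f(X_n)\leq R<\infty$. Then $\hP_x\ll\PP_x$ on $\cF_\tau$. Moreover, there is $c_R>0$, independent of $x$ and $\tau$, such that every $E\in\cF_\tau$ with $\hP_x(E)\geq\frac12$ satisfies $\PP_x(E)\geq c_R$.
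\end{lemma}

\begin{proof}
Fix a state $y$, and let $\rho=j(y,\cdot)/k(y,\cdot)\geq\frac12$. Let $\bar\rho$ be the mean of $\rho$ under the density $\phi(y)^\nu k(y,\cdot)$. The ratio of the two increment densities is $\rho/\bar\rho$. Relative entropy is bounded by the $\chi^2$ divergence, so by \eqref{eq:balance} and \eqref{eq:moments} the relative entropy of one step is at most
\[
 \frac{\operatorname{Var}\rho}{\bar\rho^{\,2}}\leq4\phi(y)^\nu\int(\rho-1)^2k(y,\xi)\,d\xi\leq Cf(y).
\]
Reduction modulo $\mathbb{Z}^d$ does not increase it. We apply the chain rule on $\cF_{\tau\wedge n}$ and let $n\to\infty$. The relative entropy of $\hP_x$ with respect to $\PP_x$ on $\cF_\tau$ is then at most $CR$. This gives absolute continuity, and also $\hP_x(E)\log(1/\PP_x(E))\leq CR+\log2$.
\end{proof}

To use this lemma we must bound the sum of the objective values. We do so through the energy forms
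\begin{align*}
 \cE(u,v)&:=\frac12\int_{\T^d}\int_{\R^d}\big(u(x+\xi)-u(x)\big)\big(v(x+\xi)-v(x)\big)j(x,\xi)\,d\xi\,dx,\\
 \cD(u)&:=\int\norm{\nabla u}^2f^{1-\nu}\,dx,
\end{align*}
and we write $\cE(u):=\cE(u,u)$. Let $\cB$ be the class of bounded Borel functions that vanish near $\M$. Such functions have finite energy, and by the symmetry of $J$,
\begin{equation}\label{eq:green}
 \cE(u,v)=\int(u-\widehat Pu)\,v\,m\,dx\qquad\text{for bounded Borel }u\text{ and }v\in\cB .
\end{equation}

We also need a smoothing operator. Let $\sigma=a\sqrt f$, with $a>0$ so small that $\frac12f(x)\leq f(y)\leq2f(x)$ whenever $\norm{y-x}\leq\sigma(x)$. Let $\chi$ be a smooth probability density supported in the unit ball, and set
\[
 Su(x):=\int_{\R^d}u(y)\,\sigma(x)^{-d}\chi\Big(\frac{y-x}{\sigma(x)}\Big)dy,\qquad x\in\Omega .
\]

\begin{lemma}[Comparison of energies]\label{lem:energy}
If $u$ is Lipschitz, then $\cE(u)\leq C\cD(u)$. If $u$ is bounded and Borel, then $Su\in C^1(\Omega)$ and
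\begin{equation}\label{eq:smoothing}
 \cD(Su)+\int(Su-u)^2f^{-\nu}\,dx\leq C\cE(u).
\end{equation}
\end{lemma}

\begin{proof}
For Lipschitz $u$ and almost every $(x,\xi)$,
\[
 (u(x+\xi)-u(x))^2\leq\norm{\xi}^2\int_0^1\norm{\nabla u(x+t\xi)}^2dt .
\]
By \eqref{eq:ksize} and the substitution $y=x+t\xi$,
\[
 \cE(u)\leq C\int\norm{\nabla u(y)}^2\int_{\R^d}\frac{\norm{\xi}^2\,d\xi}{(f(y)+\norm{\xi}^2)^{\nu+d/2}}\,dy\leq C\cD(u).
\]
Since $\nabla\sigma$ is bounded on $\Omega$, the $x$-gradient of the kernel of $S$ is $O(\sigma^{-d-1})$. Its integral in $y$ is zero. Hence
\[
 |Su(x)-u(x)|^2+f(x)\norm{\nabla Su(x)}^2\leq C\sigma(x)^{-d}\int_{\norm{\xi}\leq\sigma(x)}\big(u(x+\xi)-u(x)\big)^2d\xi .
\]
On the domain of this integral $j(x,\xi)\geq cf(x)^{-\nu}\sigma(x)^{-d}$. Multiplying by $f(x)^{-\nu}$ and integrating gives \eqref{eq:smoothing}.
\end{proof}

The next lemma is the only place where the analysis of the dynamics uses resolution of singularities.

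\begin{lemma}[Hardy inequality]\label{lem:hardy}
There are $\kappa\in(0,\frac14]$, depending only on $f$, and $0<\eps_0<\min\{1,\max f\}$ such that every $u\in\cB$ that vanishes on $\{f\geq\eps_0\}$ satisfies
\begin{equation}\label{eq:hardy}
 \int u^2f^{1-\nu}\,dx\leq\int u^2f^{1-\nu-2\kappa}\,dx\leq C\cE(u).
\end{equation}
\end{lemma}

\begin{proof}
For $w\in C_c^1(0,1)$ and $r\neq1$, the classical Hardy inequality states that $\int w^2t^{r-2}dt\leq4(r-1)^{-2}\int (w')^2t^rdt$. Given $s\in\R$, we take $r\in\{s,s+1\}\setminus\{1\}$ and obtain
\begin{equation}\label{eq:hardy1}
 \int_0^1w^2t^{s-1}dt\leq C_s\int_0^1(w')^2t^sdt .
\end{equation}
Choose $\kappa\in(0,\frac14]$ with $2\kappa\sum_ia_i\leq1$ in each of the fixed cubes. We claim that
\begin{equation}\label{eq:hardy2}
 \int v^2f^{1-\nu-2\kappa}\,dx\leq C\cD(v)+C\int v^2f^{1-\nu}\,dx,\qquad v\in C_c^1(\Omega).
\end{equation}
It suffices to bound the part of the left side that lies in the image of one half cube. We may assume that some $a_i$ is positive, because the bound is trivial on any set where $f\geq c$.

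Let $\zeta$ be a smooth cutoff supported in the cube and equal to $1$ on the half cube. Put $w=\zeta\,(v\circ\Pi)$ and $\omega=\prod_i|z_i|^{b_i+(1-\nu)a_i}$. By \eqref{eq:monomial}, the pullback of $f^{1-\nu}dx$ is comparable to $\omega\,dz$, and
\[
 (f\circ\Pi)^{-2\kappa}\leq C\sum_{i:\,a_i>0}|z_i|^{-1}.
\]
If $a_i>0$, then $w$ vanishes near $\{z_i=0\}$. We can then apply \eqref{eq:hardy1} in the variable $z_i$ on each side of this hyperplane, which gives $\int w^2|z_i|^{-1}\omega\,dz\leq C\int|\partial_iw|^2\omega\,dz$. Since $|\partial_iw|\leq C(\norm{\nabla v}+|v|)\circ\Pi$, changing variables back proves \eqref{eq:hardy2}.

If $v$ is supported in $\{f\leq2\eps_0\}$, the last term of \eqref{eq:hardy2} is at most $C(2\eps_0)^{2\kappa}$ times the left side. It can be absorbed when $\eps_0$ is small. We apply the resulting inequality to $v=Su$, write $u=Su+(u-Su)$, and use \eqref{eq:smoothing}.
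\end{proof}

Let $\tau_\eps:=\inf\{n\geq0:f(X_n)\geq\eps\}$. The following estimates take the place of the shrinking balls of \cite{HE}. They are uniform in the starting point, whichever singularities lie near it.

\begin{lemma}[Excursions near the minimizers]\label{lem:excursion}
For all $x\in\Omega$, $0<\eps\leq\eps_0$ and $r>0$,
\begin{gather}
 \hE_x\sum_{n<\tau_\eps}f(X_n)^{1-\kappa}\leq C,\label{eq:occupation}\\
 \hP_x\Big(\tau_\eps=\infty,\ \sup_n\dist(X_n,x)>r\Big)\leq\frac{C\eps^{\kappa/4}}{r}.\label{eq:displacement}
\end{gather}
\end{lemma}

\begin{proof}
We may assume $f(x)<\eps$. Let $U$ be a Borel set with $x\in U\subset\{\delta<f<\eps\}$ for some $\delta>0$, and let $\tau_U:=\inf\{n\geq0:X_n\notin U\}$. The constants below do not depend on $x$, $U$, $\delta$ or $\eps$.

\emph{The Green function.} Write the expected occupation measure of the times $1\leq n<\tau_U$ as $G(y)m(y)\,dy$. Then $G=0$ outside $U$, and
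\begin{equation}\label{eq:Geq}
 G(y)m(y)=\frac{J(x,y)}{m(x)}+\int G(z)J(z,y)\,dz,\qquad y\in U.
\end{equation}
For $y\notin U$, the right side of \eqref{eq:Geq} is the density of the exit position. Its integral over $\{f\geq\eps_0\}$ is therefore at most $1$, and the lower bound in \eqref{eq:J} gives $1/m(x)+\int G\,dz\leq C$. Inserting the upper bound in \eqref{eq:J} into \eqref{eq:Geq}, we get
\begin{equation}\label{eq:Gsup}
 G\leq Cf^{-d/2}.
\end{equation}
In particular $G\in\cB$ and $\hE_x\tau_U<\infty$. By \eqref{eq:green} and \eqref{eq:Geq}, every bounded Borel $v$ that vanishes outside $U$ satisfies
\begin{equation}\label{eq:Gweak}
 \cE(G,v)=\widehat Pv(x).
\end{equation}

\emph{The occupation bound.} Let $\ell(t)=1+\log^2t$. The function $t\ell(t)$ is increasing, as its derivative is $(1+\log t)^2$. At $t=0$ we give both $t\ell(t)$ and $t/\ell(t)$ the value $0$. Put
\[
 \Phi(t)=\int_0^t\frac{ds}{s\ell(s)}\leq\pi,\qquad \Psi(t)=\int_0^t\frac{ds}{\sqrt{s\ell(s)}}\geq\sqrt{\frac{t}{\ell(t)}} .
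\]
The Cauchy--Schwarz inequality gives $(\Psi(s)-\Psi(t))^2\leq(s-t)(\Phi(s)-\Phi(t))$. Hence \eqref{eq:Gweak} yields
\begin{equation}\label{eq:Genergy}
 \cE(\Psi(G))\leq\cE(G,\Phi(G))\leq\pi ,
\end{equation}
and Lemma \ref{lem:hardy} shows that $\int G\,\ell(G)^{-1}f^{1-\nu-2\kappa}\,dy\leq C$. On the set $U_1=U\cap\{G\geq f^\nu\}$, the bound \eqref{eq:Gsup} gives $\ell(G)\leq Cf^{-\kappa/2}$. On $U\setminus U_1$ we have $Gf^{-\nu}\leq1$. Since $f<1$ on $U$, it follows that
\begin{equation}\label{eq:Gint}
 \int Gf^{1-\nu-\kappa}\,dy\leq C .
\end{equation}
As $m\asymp f^{-\nu}$, this bounds the expected sum of $f(X_n)^{1-\kappa}$ over $1\leq n<\tau_U$. The term $n=0$ is at most $1$. Taking $U=\{\delta<f<\eps\}$ and letting $\delta\to0$ proves \eqref{eq:occupation}.

\emph{The displacement bound.} Let $\psi=\dist(\cdot,x)$. Dynkin's formula and \eqref{eq:green} give
\[
 \hE_x\psi(X_{\tau_U})=\widehat P\psi(x)-\cE(\psi,G).
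\]
By \eqref{eq:moments}, $\widehat P\psi(x)\leq C\sqrt\eps$. For $s,t\geq0$, the monotonicity of $t\ell(t)$ implies
\[
 (s-t)^2\leq(s-t)\big(\Phi(s)-\Phi(t)\big)\big(s\ell(s)+t\ell(t)\big).
\]
We combine this with $|\psi(y+\xi)-\psi(y)|\leq\norm{\xi}$, the Cauchy--Schwarz inequality, \eqref{eq:Genergy} and \eqref{eq:moments} to obtain
\[
 \cE(\psi,G)^2\leq\cE(G,\Phi(G))\int G\ell(G)\int\norm{\xi}^2j(y,\xi)\,d\xi\,dy\leq C\int_UG\ell(G)f^{1-\nu}\,dy .
\]
On $U_1$ the last integrand is at most $C\eps^{\kappa/2}Gf^{1-\nu-\kappa}$. On $U\setminus U_1$ it is at most $f\ell(f^\nu)\leq C\sqrt\eps$. By \eqref{eq:Gint}, we conclude that $\hE_x\psi(X_{\tau_U})\leq C\eps^{\kappa/4}$.

Now take $U=B_r(x)\cap\{\delta<f<\eps\}$. On the event in \eqref{eq:displacement}, we have $\psi(X_{\tau_U})\geq r$ for all small $\delta$. Markov's inequality and Fatou's lemma prove \eqref{eq:displacement}.
\end{proof}

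\begin{lemma}[An infinite excursion converges]\label{lem:converges}
Let $x\in\Omega$ and $0<\eps\leq\eps_0$. On $\{\tau_\eps=\infty\}$, the sequence $X_n$ converges $\hP_x$-almost surely to a point of $\M$.
\end{lemma}

\begin{proof}
By \eqref{eq:occupation}, $f(X_n)\to0$ almost surely on this event. Fix $r>0$ and $0<\eps'\leq\eps_0$, and let
\[
 E_n=\Big\{f(X_i)<\eps'\ \text{for all }i\geq n,\ \ \sup_{i\geq n}\dist(X_i,X_n)>r\Big\}.
\]
The Markov property and \eqref{eq:displacement} give $\hP_x(E_n)\leq C(\eps')^{\kappa/4}/r$. A path with $f(X_n)\to0$ that has two accumulation points more than $2r$ apart belongs to $E_n$ for all large $n$. By Fatou's lemma, such paths have probability at most $C(\eps')^{\kappa/4}/r$. We let $\eps'\to0$ and then $r\to0$.
\end{proof}

It remains to decide where the reversible chain can converge.

\begin{lemma}[Possible limits]\label{lem:limits}
Let $x\in\Omega$.
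\begin{itemize}
 \item[(a)] With $\hP_x$-probability one, $X_n$ does not converge to a point of $\M\setminus\M_\nu$.
 \item[(b)] If $p\in\M_\nu$ and $r>0$, then with positive $\hP_x$-probability $X_n$ converges to a point of $\M\cap\overline{B_{5r}(p)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Hitting probabilities are extended by $0$ on $\M$ throughout.

(a) The set $\M\setminus\M_\nu$ is covered by countably many compact sets of capacity zero. Let $K$ be one of them. Let $u$ be admissible in \eqref{eq:cap}, with finite integral, and let $O\supset K$ be the interior of $\{u=1\}$. Put
\[
 V=\{\delta<f<\eps_0\},\qquad U=V\setminus O,\qquad h_\delta(y)=\hP_y(X_{\tau_U}\in V\cap O).
\]
Then $h_\delta=\widehat Ph_\delta$ on $U$, and $w=(h_\delta-u)_+$ vanishes outside $U$. Thus $\cE(h_\delta,w)=0$ by \eqref{eq:green}, and
\[
 \cE(w)\leq\cE(h_\delta-u,w)=-\cE(u,w)\leq\cE(u)^{1/2}\cE(w)^{1/2}.
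\]
By Lemma \ref{lem:energy}, $\cE(w)\leq C\cD(u)$. Since $h_\delta\leq u+w$, Lemma \ref{lem:hardy} gives
\[
 \int h_\delta^2f^{1-\nu}\,dy\leq C\int\big(\norm{\nabla u}^2+u^2\big)f^{1-\nu}\,dy .
\]
Let $q(y)$ be the $\hP_y$-probability that $\tau_{\eps_0}=\infty$ and $X_n$ converges to a point of $K$. Such a path enters $O$ in finite time, so $q\leq\liminf_{\delta\to0}h_\delta$. By Fatou's lemma, $\int q^2f^{1-\nu}dy\leq C\capa_\nu(K)=0$. Hence $q=0$ almost everywhere. Every path that converges to a point of $K$ belongs, after a time shift, to the event defining $q$. Since $X_n$ has a density for $n\geq1$, this proves (a).

(b) As a function of $x$, the probability in question is invariant under $\widehat P$, whose density is strictly positive. If it vanishes for one starting point, it therefore vanishes for all. Suppose that it does.

Choose $\eps\leq\eps_0$ so that the right side of \eqref{eq:displacement} is at most $\frac12$, and let $h(y)=\hP_y(\tau_\eps<\infty)$. By Lemma \ref{lem:converges} and our supposition, almost every path with $\tau_\eps=\infty$ converges to a point outside $\overline{B_{5r}(p)}$. So \eqref{eq:displacement} gives
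\begin{equation}\label{eq:hlarge}
 h\geq\tfrac12\qquad\text{on }B_{4r}(p)\cap\Omega .
\end{equation}
For $\delta<\eps$ let $U_\delta=\{\delta<f<\eps\}$ and $h_\delta(y)=\hP_y(f(X_{\tau_{U_\delta}})\geq\eps)$. Then $h_\delta\in\cB$, and $h_\delta\uparrow h$ as $\delta\downarrow0$. If $\delta'<\delta$, the difference $h_{\delta'}-h_\delta$ vanishes outside $U_{\delta'}$, while $h_{\delta'}=\widehat Ph_{\delta'}$ on $U_{\delta'}$. By \eqref{eq:green},
\[
 \cE(h_{\delta'}-h_\delta)=\cE(h_\delta)-\cE(h_{\delta'}).
\]
Thus $\cE(h_\delta)$ decreases to a limit as $\delta\downarrow0$. Let $e_\delta\to0$ be its excess over this limit, and put $w_\delta=h-h_\delta$. We let $\delta'\to0$ and use Lemma \ref{lem:hardy} and Fatou's lemma to get $\cE(w_\delta)+\int w_\delta^2f^{1-\nu}dy\leq Ce_\delta$. By \eqref{eq:smoothing},
\[
 \int\big(\norm{\nabla Sw_\delta}^2+(Sw_\delta)^2\big)f^{1-\nu}\,dy\leq Ce_\delta .
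\]
Since $w_\delta=h$ on $\{f\leq\delta\}$, the bound \eqref{eq:hlarge} gives $Sw_\delta\geq\frac12$ at all points of $B_{3r}(p)\cap\Omega$ that are close enough to $\M$. Let $\zeta$ be a Lipschitz cutoff equal to $1$ on $B_{2r}(p)$ and supported in $B_{3r}(p)$. Then $u=\zeta\min\{1,2Sw_\delta\}$ agrees with $\zeta$ near $\M$. It therefore extends to a Lipschitz function on $\T^d$ that is admissible for $\M\cap\overline{B_r(p)}$. The capacity of this set is at most $C_re_\delta\to0$, which contradicts $p\in\M_\nu$.
\end{proof}

We can now return to the scheme \eqref{eq:scheme}.

\begin{theorem}[Global convergence and selection on $\T^d$]\label{thm:main}
Assume \textbf{A1}--\textbf{A2}, let $\nu>1$, and let $\{X_n\}$ be given by \eqref{eq:scheme} with $X_0=x\notin\M$.
\begin{itemize}
 \item[(i)] If $\M_\nu=\emptyset$, then almost surely $X_n$ visits every nonempty open set infinitely often.
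 \item[(ii)] If $\M_\nu\neq\emptyset$, then $X_n$ converges almost surely to a global minimizer $X_\infty$, and the support of the law of $X_\infty$ is $\M_\nu$. Moreover,
 \begin{equation}\label{eq:tail}
  \PP_x\Big(\sum_{n\geq0}f(X_n)^{1-\kappa}>t\Big)\leq Ce^{-t/C},\qquad t\geq0,
 \end{equation}
 where $\kappa\in(0,\frac14]$ depends only on $f$, and $C$ depends only on $f$, $A$ and $\nu$.
\end{itemize}
Case (i) occurs if $\nu<\lambda_*$. Case (ii) occurs if $\nu\geq\lambda_*+1$ or $\nu>d/2$, and in case (ii) we have $\lambda(X_\infty)\leq\nu$ almost surely.
\end{theorem}

\begin{proof}
Let $D=\{f\geq\eps_0\}$. From any state in $D$, the transition densities of both chains on $\T^d$ are bounded below by a positive constant.

(i) By Lemmas \ref{lem:converges} and \ref{lem:limits}(a), $\hP_y(\tau_{\eps_0}<\infty)=1$ for every $y\in\Omega$. By \eqref{eq:occupation}, Lemma \ref{lem:entropy} applies with $\tau=\tau_{\eps_0}$, so $\PP_y(\tau_{\eps_0}<\infty)\geq c$. One more step shows that any given ball $B$ is visited with $\PP_y$-probability at least $c_B>0$, uniformly in $y$.

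Let $E$ be the event that $B$ is visited after a fixed time $n_0$. Then $\PP_x(E\mid\cF_n)\geq c_B$ for all $n>n_0$. By L\'evy's zero-one law these conditional probabilities tend to $\mathbf 1_E$, so $\PP_x(E)=1$. We conclude by using a countable base of balls.

(ii) By Lemma \ref{lem:limits}(b), the reversible chain converges to a point of $\M$ with positive probability. Hence $\int\hP_y(\tau_{\eps_0}=\infty)\,dy>0$. Each visit to $D$ is therefore the last one with conditional probability at least $c$, and the expected number of visits is bounded uniformly in the starting point. We apply \eqref{eq:occupation} at time zero and after each visit to obtain
\[
 R:=\sup_{y\in\Omega}\hE_y\Sigma<\infty,\qquad\text{where }\ \Sigma:=\sum_{n\geq0}f(X_n)^{1-\kappa}.
\]
Since $f$ is bounded, Lemma \ref{lem:entropy} now applies with $\tau=\infty$, uniformly in the starting point.

Let $E$ be the event that $X_n$ converges to a point of $\M_\nu$. The reversible chain visits $D$ finitely often, so Lemmas \ref{lem:converges} and \ref{lem:limits}(a) give $\hP_y(E)=1$ for all $y$. Hence $\PP_y(E)\geq c$ for all $y$. As $E$ is invariant under time shifts, $\PP_x(E\mid\cF_n)=\PP_{X_n}(E)\geq c$, and L\'evy's law gives $\PP_x(E)=1$. By Lemma \ref{lem:limits}(b) and $\hP_x\ll\PP_x$, the limit falls in any given neighborhood of any $p\in\M_\nu$ with positive probability. Since $\M_\nu$ is closed, it is the support.

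By Markov's inequality, $\hP_y(\Sigma\leq2R)\geq\frac12$, so $\PP_y(\Sigma\leq2R)\geq c$ for all $y$. Let $b=\max f^{1-\kappa}$. We apply the strong Markov property one step after the partial sums of $\Sigma$ first exceed $t$. This gives
\[
 \PP_x(\Sigma>t+b+2R)\leq(1-c)\,\PP_x(\Sigma>t),
\]
and \eqref{eq:tail} follows by iteration. The final assertions follow from Proposition \ref{prop:sandwich}.
\end{proof}

\begin{remark}
In case (ii), at most $\Sigma\,\eps^{\kappa-1}$ iterates have $f\geq\eps$, and $\min_{i<n}f(X_i)\leq(\Sigma/n)^{1/(1-\kappa)}$. The best value thus decays faster than $1/n$, in every dimension and for every singularity. We give no bound on how the constant in \eqref{eq:tail} depends on $f$ or on $d$.
\end{remark}

\begin{remark}\label{rem:sharp}
The levels $\nu-1$ and $\nu$ in \eqref{eq:sandwich} are the best possible in general. Let $d\geq3$ and $f\asymp\norm{x-p}^{2k}$ near $p$, so that $\lambda(p)=d/(2k)$. By Proposition \ref{prop:sandwich}, $p\in\M_\nu$ if $2k(\nu-1)>d-2$. If $2k(\nu-1)<d-2$, a cutoff at radius $\delta$ gives $\capa_\nu(\{p\})\leq C\delta^{d-2-2k(\nu-1)}\to0$, so $p\notin\M_\nu$. The transition occurs at $\nu=\lambda(p)+1-1/k$. It exceeds $\lambda(p)$ by $0$ when $k=1$, and by an amount tending to $1$ as $k\to\infty$.
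\end{remark}

The gap in \eqref{eq:sandwich} equals one in every dimension, while learning coefficients add over independent copies of a problem. We can therefore make the gap negligible by taking many copies. A very flat coupling term forces the copies to share their limit and has little effect on the coefficient. For $N\geq2$, define on $\T^{Nd}$
\begin{equation}\label{eq:FN}
 F_N(x^1,\dots,x^N):=\sum_{i=1}^Nf(x^i)+\sum_{i=2}^N\sum_{l=1}^d\sin^{2Nd}\!\big(\pi(x^i_l-x^1_l)\big).
\end{equation}
This function satisfies \textbf{A1}. Its zeros are the points $\mathbf p=(p,\dots,p)$ with $p\in\M$.

\begin{lemma}[Learning coefficient of the coupled problem]\label{lem:copies}
For every $p\in\M$,
\[
 N\lambda(p)\leq\lambda_{F_N}(\mathbf p)\leq N\lambda(p)+\tfrac12 .
\]
\end{lemma}

\begin{proof}
We have $F_N^{-Ns}\leq\prod_if(x^i)^{-s}$, and the right side is integrable near $\mathbf p$ for $0<s<\lambda(p)$. This proves the lower bound.

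For the upper bound, let $B$ be any ball centered at $p$, and allow constants to depend on $B$ and $N$. Divide $\T^d$ into congruent cubes of side $1/\lceil\eps^{-1/(2Nd)}\rceil$. There are at most $C\eps^{-1/(2N)}$ of them. By Proposition \ref{prop:lambda}, one of them meets $B\cap\{f\leq\eps\}$ in a set $E$ with $|E|\geq c\eps^{\lambda(p)+1/(2N)}$. On $E^N$ we have $F_N\leq C\eps$. Hence, for each $s>0$,
\[
 \int_{B^N}F_N^{-s}\geq c_s\,\eps^{N\lambda(p)+1/2-s}.
\]
Letting $\eps\to0$ shows that the integral is infinite when $s>N\lambda(p)+\frac12$.
\end{proof}

\begin{theorem}[Exact selection by the learning coefficient]\label{thm:exact}
Assume \textbf{A1}, and let $\theta\geq\lambda_*$ and $N\geq2$. Apply \eqref{eq:scheme} to $F_N$ with $\nu=N\theta+2$, with any step matrix that satisfies \textbf{A2} for $F_N$, and from any point where $F_N>0$. Then almost surely all $N$ copies converge to the same global minimizer $X_\infty$ of $f$, the bound \eqref{eq:tail} holds for $F_N$, and the support $\mathcal S$ of the law of $X_\infty$ satisfies
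\[
 \{\lambda\leq\theta\}\subset\mathcal S\subset\{\lambda\leq\theta+2/N\}.
\]
If $N$ is so large that $\lambda$ takes no value in $(\theta,\theta+2/N]$, then
\[
 \mathcal S=\{p\in\M:\lambda(p)\leq\theta\}.
\]
In particular, for $\theta=\lambda_*$ and all sufficiently large $N$, the support is exactly the set of most singular minimizers.
\end{theorem}

\begin{proof}
If $\lambda(p)\leq\theta$, then Lemma \ref{lem:copies} gives $\lambda_{F_N}(\mathbf p)\leq\nu-1$. If $\lambda_{F_N}(\mathbf p)\leq\nu$, it gives $\lambda(p)\leq\theta+2/N$. By Proposition \ref{prop:sandwich}, the set \eqref{eq:Mnu} for $F_N$ lies between the diagonal copies of $\{\lambda\leq\theta\}$ and $\{\lambda\leq\theta+2/N\}$. The first of these is nonempty, so Theorem \ref{thm:main}(ii) applies. The condition on $N$ holds for all large $N$ because $\lambda$ takes finitely many values.
\end{proof}

The choice $\theta=\lambda_*$ uses information about $f$. If this is not available, $\nu$ can be raised until the iterates settle.

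\begin{corollary}[Unknown learning coefficient]\label{cor:adaptive}
Assume \textbf{A1}, and fix $N\geq2$ and $T>0$. Run \eqref{eq:scheme} on $F_N$, with step matrix and starting point as in Theorem \ref{thm:exact}, beginning with $\nu=2$. Whenever $\nu\leq Nd/2$ and the sum of the values of $F_N$ since the last change of $\nu$ exceeds $T$, increase $\nu$ by one. Then almost surely all copies converge to the same global minimizer $X_\infty$ of $f$, and
\[
 \PP\big(\lambda(X_\infty)<\lambda_*+3/N\big)\geq1-Ce^{-T/C},
\]
where $C$ may depend on $N$ but not on $T$ or the starting point. For all sufficiently large $N$, the event on the left is $\{\lambda(X_\infty)=\lambda_*\}$.
\end{corollary}

\begin{proof}
In this proof $\M_\nu$ refers to $F_N$. There are finitely many stages, and $\M_\nu\neq\emptyset$ for the highest possible value of $\nu$, by Proposition \ref{prop:sandwich}. We apply the strong Markov property at the start of each stage. By Theorem \ref{thm:main}(i), a stage with $\M_\nu=\emptyset$ ends almost surely. The stage that lasts forever is thus in case (ii), which proves convergence.

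Let $\nu_*$ be the least integer $\nu\geq2$ with $\M_\nu\neq\emptyset$. This stage is reached almost surely. By \eqref{eq:tail} and the boundedness of $F_N$, it is left with probability at most $Ce^{-T/C}$. If it is not left, then \eqref{eq:sandwich} and Lemma \ref{lem:copies} give
\[
 N\lambda(X_\infty)\leq\nu_*\leq\big\lceil N\lambda_*+\tfrac32\big\rceil<N\lambda_*+3 .
\]
The last assertion holds because $\lambda$ takes finitely many values.
\end{proof}

\begin{remark}[Sparsest solutions]
The number of copies can be small and explicit. Let $\{w\in\R^d:w\geq0,\ Mw=b\}$ be a nonempty bounded polytope, and let $s<d$ be the least number of nonzero entries of its points. Suppose that any $s+1$ columns of the matrix $M$ are linearly independent. Parametrize $w_l=x_l^{2d}$, and transfer $f(x)=\norm{Mw-b}^2$ to the torus as in Remark \ref{rem:assumptions}.

Consider a zero $p$ with support $I$, and let $\varrho$ be the rank of the columns indexed by $I$. Near $p$, the map $x_I\mapsto w_I$ is a diffeomorphism, so the volume of $\{f\leq\eps\}$ is at most $C\eps^{\varrho/2}$. Restricting the other coordinates to $|x_l|\leq c\eps^{1/(4d)}$ shows that it is at least $c\eps^{\varrho/2+1/4}$. Hence $\varrho/2\leq\lambda(p)\leq\varrho/2+\frac14$. The sparsest solutions thus have $\lambda\leq s/2+\frac14$, and all others have $\lambda\geq s/2+\frac12$. With $\theta=s/2+\frac14$ and $N=9$, Theorem \ref{thm:exact} gives almost sure convergence to a sparsest point of the polytope.
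\end{remark}

\section{Conclusion and Future Directions}

For periodic objectives with known minimum value that are analytic near their minimizers, we have determined when the randomized Newton scheme \eqref{eq:scheme} with $\nu>1$ converges and where its limits lie. No isolation or nondegeneracy of the minimizers is needed. The noise parameter bounds the local learning coefficient of the limit, and sufficiently many coupled copies turn this bound into exact selection. The borderline noise exponent matters here. The tube argument of \cite{HE} is local, so for $\alpha>\frac12$ every nondegenerate global minimizer attracts their scheme with positive probability, whatever other minimizers exist.

Several questions remain. For Gaussian or minibatch noise at a fixed step size, Lemma \ref{lem:balance} is not available, and a different argument would be needed. The same is true of quasi-Newton matrices, which depend on the past iterates. We have found the support of the limit law but not the law itself, and we have not treated $\nu\leq1$, where the noise has infinite variance. Noncompact sets of minimizers would require control of the iterates at infinity. Finally, it would be useful to find classes of objectives for which the constant in \eqref{eq:tail} grows only polynomially with the dimension.

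\end{document}
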